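# Exactly Optimal Locally Private Frequency Oracles for Set Values over Large Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ users holds $\ell$ items from a domain of size $d$, where $2\le\ell\le d/2$, and an aggregator estimates all item counts under $\epsilon$-local differential privacy (LDP). Earlier work bounds the least possible squared error up to a constant factor. We determine it exactly for unbiased protocols, with any $n$ and any amount of interaction. The result requires that $e^\epsilon$ be at most an explicit threshold $\Gamma$ of order $(d/\ell)^2$, and that one of three conditions hold: $e^\epsilon\ge d/\ell-1$, or $\epsilon\ge5$, or $d\ge C\ell$ for an absolute constant $C$. The optimum is then attained by the known PrivSet mechanism and, under the first condition, by the padding-and-sampling oracle of Wang, Li and Jha. For $e^\epsilon\ge\Gamma+1$ we give a mechanism that beats both. The third case uses a recent theorem of Lebedev, and $C$ is not explicit.**

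## I. Introduction

Under LDP, users randomize their data before the aggregator sees it. Often a user's data is a set, such as a shopping basket. Frequent items and itemsets are then mined with a frequency oracle, which estimates how many users hold each item.

Wang, Li and Jha [1] study oracles that pad each set to size $\ell$ and report one sampled item. Their main theorem shows that sampling amplifies the privacy of generalized randomized response (GRR): it can be run with budget $\ln(\ell(e^\epsilon-1)+1)$. We call the resulting oracle PSFO-GRR. Its variance per item grows linearly with $d$. On large domains they switch to local hashing, with variance $4\ell^2e^\epsilon/(e^\epsilon-1)^2$ per user and item.

Later mechanisms [3], [4], [5] reduce the factor $\ell^2$ to $O(\ell)$, and for $\epsilon\le1$ this order is known to be optimal [5]. For $\ell=1$ the exact optimum is known [8], [9]. To our knowledge, no mechanism had been proved exactly optimal for $\ell\ge2$, nor was the leading constant known.

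The difficulty is that a report may favor any family of $\ell$-sets. When $\ell=1$, only the size of the family matters. When $\ell\ge2$, the error also depends on the sum of the squared item degrees in the family. We show that, in the ranges below, a best family consists of all sets that meet a fixed set. This is the family used by PrivSet [3].

Our contributions, all for $2\le\ell\le d/2$, are the following.

- We prove a lower bound for unbiased interactive protocols that equals the error of PrivSet. It holds when $e^\epsilon\le\Gamma$ and either $\epsilon\ge5$ or $d\ge C\ell$. In particular, it covers every $\ell$ and $\epsilon$ once $d\ge\max(C,2)\,\ell e^{\epsilon/2}$.
- We show that PSFO-GRR is exactly optimal among unbiased protocols when $d/\ell-1\le e^\epsilon\le\Gamma$. When $e^\epsilon\ge\Gamma+1$, a mechanism that reports two items beats PSFO-GRR and every PrivSet mechanism.
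- For i.i.d. users and $n\to\infty$, we show that bias does not improve the leading constant of the minimax risk.

**Roadmap.** Section II gives the privacy model and the cited tools. Section III states the problem and the main theorem. Section IV reduces the problem to one about Boolean functions, which Section V solves in the stated ranges. Section VI compares oracles, Section VII discusses related work, and Section VIII concludes. The Appendix proves two lemmas used for condition $d\ge C\ell$.

## II. Background

### A. Local Privacy with Interaction

Let $Y$ be the transcript of a protocol, including the aggregator's randomness.

**Definition 1** ($\epsilon$-LDP Protocol). *A protocol is $\epsilon$-LDP if, on inputs $S_1,\dots,S_n$, its transcript has a density $\prod_j\phi_j(y,S_j)$ with respect to a fixed measure, where $0\le\phi_j(y,S)\le e^\epsilon\phi_j(y,S')$ for all $j,y,S,S'$.*

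The product form arises whenever each message is computed from the sender's input, the sender's coins and earlier messages. The definition therefore allows users to be queried adaptively and repeatedly, with total budget $\epsilon$ each.

### B. Tools from Earlier Work

**Fact 1** (Hoeffding [12, Theorem 4]). *The expectation of a continuous convex function of a sample sum does not decrease when sampling without replacement is replaced by sampling with replacement.*

**Fact 2** (Kneser spectrum; see [13]). *Let $d\ge2\ell$. Consider the operator that averages a function on $\ell$-subsets of $[d]$ over the sets disjoint from its argument. Its eigenvalues are $(-1)^j\kappa_j$ for $0\le j\le\ell$, where $\kappa_j=\prod_{i<j}\frac{\ell-i}{d-\ell-i}$. The $j$-th belongs to the polynomials of degree at most $j$ in the membership indicators that are orthogonal to all polynomials of lower degree.*

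**Fact 3** (Lebedev [10, Theorem 1.1 and the constructions after it]). *Fix $\ell$ and let $d$ be sufficiently large in terms of $\ell$. Among families of $\ell$-subsets of $[d]$ of any given size, some maximizer of the sum of squared degrees has the following form: it or its complement lies between $\binom B\ell$ and $\binom{B\cup\{v\}}\ell$, for some $B\subseteq[d]$ and $v\in[d]$.*

The proof of Fact 3 is computer-assisted. We use it only in Section V-D, Section VI and the Appendix.

## III. Set Values under LDP

### A. Problem Definition

Inputs lie in $\Omega=\binom{[d]}\ell$, with $2\le\ell\le d/2$. If sets are padded, $d$ includes the dummy items; Section VI treats unpadded sets. Let $\epsilon>0$ and write
$$a=e^\epsilon-1,\qquad p=\ell/d,\qquad q=1-p,\qquad \rho=\frac{d-1}{d-\ell}.$$

The aggregator outputs an estimate $\Phi(Y)\in\mathbb R^d$ of $\sum_j\mathbf 1_{S_j}$. A protocol is *unbiased* if this estimate has the correct mean on every input. Its *error* is
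$$\frac1n\max_{S_1,\dots,S_n}\mathrm E\Big\|\Phi(Y)-\sum_j\mathbf 1_{S_j}\Big\|^2 .$$
Let $R^*$ be the infimum of the error over unbiased $\epsilon$-LDP protocols. Theorem 2 shows that it is attained and does not depend on $n$.

### B. Existing Oracles

PrivSet [3] has a parameter $k$ with $1\le k\le d-\ell$. On input $S$ it reports a $k$-set $T$, with probability proportional to $e^\epsilon$ if $T$ meets $S$ and to $1$ otherwise. Put $\nu_k=\binom{d-k}\ell/\binom d\ell$. We estimate $\mathbf 1_S$ by
$$p\mathbf 1+\frac{d-\ell}k\Big(\frac{e^\epsilon}{a\nu_k}-1\Big)\Big(\mathbf 1_T-\frac kd\mathbf 1\Big).$$
Section IV verifies that this estimate is unbiased, with error
$$R_k=\frac{(d-\ell)^2(d-k)}{dk}\Big(\frac{e^\epsilon}{a\nu_k}-1\Big)^2-\ell q.\tag{1}$$

PSFO-GRR is the case $k=1$. Indeed, with the amplified budget, each item of $S$ is reported $e^\epsilon$ times as often as each item outside $S$.

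### C. Main Result

**Theorem 1** (Exact Optimum). *There is an absolute constant $C$ such that the following holds. Let $2\le\ell\le d/2$ and*
$$\Gamma=\frac d\ell-1+\frac{2(d-\ell)(d-\ell-1)}{\ell(\ell-1)}.$$

*(a) Suppose that $e^\epsilon\le\Gamma$ and that at least one of the following holds:*
$$\text{(i) } e^\epsilon\ge d/\ell-1,\qquad\text{(ii) }\epsilon\ge5,\qquad\text{(iii) } d\ge C\ell .$$
*Then $R^*=\min_kR_k$. Under (i), $R^*=R_1$.*

*(b) If $e^\epsilon\ge\Gamma+1$, then $R^*<\min_kR_k$.*

Sections IV and V contain the proof.

## IV. From Oracles to Boolean Functions

### A. Linear Weight

Let $S$ be uniform on $\Omega$ and put $u_S=\mathbf 1_S-p\mathbf 1$, so $\|u_S\|^2=\ell q$. For $x\perp\mathbf 1$, write $x(S)=\sum_{i\in S}x_i=\langle x,u_S\rangle$. By symmetry,
$$\mathrm E\,x(S)^2=\sigma^2\|x\|^2,\qquad \sigma^2=\frac{\ell q}{d-1}=\frac p\rho .$$

For $f:\Omega\to\mathbb R$, let $Lf$ be its orthogonal projection onto these linear functions. Call $W(f)=\mathrm E(Lf)^2$ its *linear weight*. We have $Lf(S)=x(S)$ with coefficient vector $x=\mathrm E[fu_S]/\sigma^2$. Thus
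$$x_i=\rho\big(\mathrm E[f\mid i\in S]-\mathrm Ef\big),\qquad p\|x\|^2=\rho W(f).\tag{2}$$
If $0\le f\le1$, then $|x_i|\le\rho q<1$. For a family of given size, (2) shows that the linear weight of its indicator increases with its sum of squared degrees.

Define
$$J(f)=\frac{a^2W(f)}{(1+a\,\mathrm Ef)^2},\qquad J^*=\max_{f:\Omega\to[0,1]}J(f).$$
Since $\sqrt J$ is a convex function divided by a positive affine one, some $\{0,1\}$-valued $f$ attains the maximum. We call such an $f$ a *maximizer*. Every maximizer has $\mathrm Ef\le1/2$, because $W(1-f)=W(f)$.

For $A\subseteq[d]$, let $g_A$ be the indicator that $S$ meets $A$. If $1\le k=|A|\le d-\ell$, then $\mathrm Eg_A=1-\nu_k\le kp$. Symmetry and (2) give
$$Lg_A=\beta_k\big(|S\cap A|-kp\big),\qquad \beta_k=\frac{\rho\nu_kd}{d-k}=\prod_{j=1}^{\ell-1}\frac{d-k-j}{d-1-j}\in[\nu_k,1].\tag{3}$$
Consequently,
$$W(g_A)=-\mathrm E[(1-g_A)Lg_A]=\nu_k\beta_kkp.\tag{4}$$

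### B. Unbiased Protocols

**Theorem 2** (Error and Linear Weight). *For every $n$, $R^*=\ell q\big(\frac{d-1}{J^*}-1\big)$. Each $f:\Omega\to[0,1]$ with $W(f)>0$ yields a one-round unbiased $\epsilon$-LDP protocol with error $\ell q\big(\frac{d-1}{J(f)}-1\big)$.*

*Proof.* For the lower bound, let the inputs be independent and uniform. By Definition 1 they remain independent given $Y$, and the conditional law of each is proportional to $1+af$ for some $f:\Omega\to[0,1]$. Hence $m_j=\mathrm E[u_{S_j}\mid Y]$ satisfies
$$\|m_j\|^2\le\sigma^2J^*,\qquad \mathrm E\langle m_i,m_j\rangle=\mathrm E\langle u_{S_i},u_{S_j}\rangle=0\quad(i\ne j).$$
Put $U=\sum_ju_{S_j}$ and $\hat U=\Phi-np\mathbf 1$, and assume the error is finite. Unbiasedness and Cauchy–Schwarz give
$$n\ell q=\mathrm E\langle\hat U,U\rangle=\mathrm E\Big\langle\hat U,\sum_jm_j\Big\rangle\le\sqrt{n\sigma^2J^*\,\mathrm E\|\hat U\|^2}.$$
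The bound follows because $\mathrm E\|\hat U-U\|^2=\mathrm E\|\hat U\|^2-n\ell q$.

For the construction, let $f$ have mean $\mu$ and coefficient vector $x$. On input $S$, report a permutation $\pi$ of $[d]$ with probability
$$\frac{1+af(\pi^{-1}S)}{d!\,(1+a\mu)}.$$
This is $\epsilon$-LDP. The mean of the permuted vector $\pi x$ is orthogonal to $\mathbf 1$ and invariant under the stabilizer of $S$, so it is a multiple of $u_S$. Its inner product with $u_S$ is $aW(f)/(1+a\mu)$. Therefore
$$\hat u=\frac{\ell q(1+a\mu)}{aW(f)}\,\pi x$$
is unbiased for $u_S$. Its squared norm is always $\ell q(d-1)/J(f)$. Summing $p\mathbf 1+\hat u$ over the users gives the stated error. □

For $f=g_A$, the estimate depends only on $T=\pi(A)$, and the protocol is PrivSet. Substituting (3) and (4) gives the estimator of Section III-B and formula (1). So Theorem 1(a) says that some $g_A$ is a maximizer.

### C. Biased Protocols

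Suppose the inputs are i.i.d. from an unknown law on $\Omega$. Let $M_n$ be the minimax squared Euclidean risk for estimating $\mathrm E\mathbf 1_{S_1}$, over all $\epsilon$-LDP protocols and all estimators.

**Theorem 3** (Minimax Constant). *For fixed $d,\ell,\epsilon$, we have $nM_n\to R^*+\ell q$ as $n\to\infty$.*

*Proof.* For a maximizer, $\|\hat u\|^2=R^*+\ell q$. Averaging over the users gives $nM_n\le R^*+\ell q$.

For the converse, take $\vartheta\perp\mathbf 1$ with $\|\vartheta\|\le\delta$, where $\delta$ is small. Consider the law with density $1+\langle\vartheta,u_S\rangle/\sigma^2$ relative to the uniform law. Under it, $u_S$ has mean $\vartheta$.

With $m_j$ as above, the transcript has likelihood ratio $\prod_j(1+\langle\vartheta,m_j\rangle/\sigma^2)$. Its score is $\sum_jm_j/(\sigma^2+\langle\vartheta,m_j\rangle)$. The $j$-th term is the conditional mean, given $Y$, of the score of $S_j$. These terms are orthogonal, because the inputs are independent both unconditionally and given $Y$.

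The Fisher information therefore has trace at most $(1+O(\delta))nJ^*/\sigma^2$. Take a smooth prior on this $(d-1)$-dimensional ball, vanishing at the boundary and with finite information $I_\delta$. The van Trees inequality [14] gives
$$M_n\ge\frac{(d-1)^2}{(1+O(\delta))\,nJ^*/\sigma^2+I_\delta}.$$
Let $n\to\infty$, then $\delta\to0$, and note that $(d-1)^2\sigma^2/J^*=R^*+\ell q$. □

## V. Finding the Optimal Oracle

### A. The Range of PSFO-GRR

*Proof of Theorem 1(a) under (i), and of Theorem 1(b).* In both cases $p\ge1/(a+2)$. Let $f$ be Boolean with mean $\mu>0$.

Suppose first that $\mu\ge p$. We have $W(f)\le\mu(1-\mu)$, with equality for $g_{\{1\}}$, whose mean is $p$. The function $\mu(1-\mu)/(1+a\mu)^2$ decreases for $\mu\ge1/(a+2)$. Hence $J(f)\le J(g_{\{1\}})$. In particular, $\min_kR_k=R_1$.

To treat $\mu<p$, let $S,S'$ be a uniformly random disjoint pair. The numbers $\kappa_j$ are nonincreasing, so Fact 2 gives
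$$0\le\mathrm E f(S)f(S')\le\mu^2-\kappa_1W(f)+\kappa_2\big(\mu-\mu^2-W(f)\big).$$
With $z=1/\mu$ and $c=1/\kappa_2-1$, this becomes
$$J(f)\le\frac{a^2\kappa_2}{\kappa_1+\kappa_2}\,\psi(z),\qquad\psi(z)=\frac{z+c}{(z+a)^2}.\tag{5}$$
Equality holds if $f$ has degree at most two and its support contains no disjoint pair. One example is $g_{\{1\}}$, for which $z=z_1=d/\ell$.

The derivative $\psi'(z)$ has the sign of $a-2c-z$. The condition $e^\epsilon\le\Gamma$ is equivalent to $a\le z_1+2c$. Under it, $\psi$ is nonincreasing on $[z_1,\infty)$, so $J(f)\le J(g_{\{1\}})$ also for $\mu<p$. This proves (a) under (i).

For (b), let $f$ indicate that $1\in S$ and $2\notin S$. It also attains equality in (5), with
$$z=z_2=z_1+\frac{d(\ell-1)}{\ell(d-\ell)}\in(z_1,z_1+2).$$
Expanding shows that $\psi(z_2)-\psi(z_1)$ has the sign of $(a-c)^2-(z_1+c)(z_2+c)$. If $e^\epsilon\ge\Gamma+1$, then
$$a-c\ge z_1+c+1>\tfrac12\big((z_1+c)+(z_2+c)\big),$$
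so the sign is positive. Thus $J(f)>J(g_{\{1\}})$, and Theorem 2 proves (b). □

The mechanism in (b) reports an ordered pair of distinct items $(i,j)$. A pair has weight $e^\epsilon$ if $i\in S$ and $j\notin S$, and weight $1$ otherwise.

### B. Comparing a Maximizer with PrivSet

The next two lemmas force a maximizer that is close to some $g_A$ to equal it. Their constants do not depend on $\ell$.

**Lemma 1** (Integer-Valued Functions). *Let $H:\Omega\to\mathbb Z$, and suppose the coefficients of $LH$ have absolute value at most $m$. Then*
$$W(H)\le\big(\rho m^2+3\rho^2W(H)\big)^{1/3}\,\mathrm EH^2 .$$

*Proof.* Let $\xi$ be a uniformly random coefficient of $LH$. Then $\mathrm E\xi=0$, and $\ell\,\mathrm E\xi^2=\rho W(H)$ by (2). Fact 1 gives
$$\mathrm E(LH)^4\le\ell\,\mathrm E\xi^4+3(\ell\,\mathrm E\xi^2)^2\le\rho m^2W(H)+3\rho^2W(H)^2.$$
Integers satisfy $|H|^{4/3}\le H^2$. So Hölder's inequality gives $W(H)^4=(\mathrm E[H\,LH])^4\le(\mathrm EH^2)^3\,\mathrm E(LH)^4$. Combine the two bounds. □

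For a maximizer $f$, we write $x$ for its coefficient vector and set
$$\mu=\mathrm Ef,\qquad W=W(f),\qquad t=\frac{aW}{1+a\mu}.$$

**Lemma 2** (Exchange Inequality). *A maximizer $f$ equals $1$ where $Lf>t$ and $0$ where $Lf<t$. Let $1\le k=|A|\le d-\ell$, and suppose $h=f-g_A$ is not identically zero. Let $m$ bound the absolute values of the coefficients of $Lh$, and put $\tau=t+\beta_kkp$. Then*
$$2\min(\tau,\beta_k-\tau)\le\big(\rho m^2+3\rho^2W(h)\big)^{1/3}+\frac{t^2\,|\mathrm Eh|}W.\tag{6}$$

*Proof.* First take any $g:\Omega\to[0,1]$ and put $h=f-g$. The inequality $J(g)\le J(f)$ reads
$$W-2\mathrm E[h\,Lf]+W(h)\le W\big(1-t\,\mathrm Eh/W\big)^2,$$
or equivalently
$$W(h)+2\mathrm E[h(t-Lf)]\le t^2(\mathrm Eh)^2/W.\tag{7}$$
Let $g$ differ from $f$ at one point by an amount tending to zero. The first-order term in (7) gives the threshold property.

Now take $g=g_A$. Since $\mathrm E[h\,Lf]=\mathrm E[h\,Lg_A]+W(h)$, equations (3) and (7) give
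$$2\mathrm E\big[h(\tau-\beta_k|S\cap A|)\big]\le W(h)+t^2(\mathrm Eh)^2/W.$$
We have $h\in\{0,1\}$ when $S$ misses $A$, and $h\in\{0,-1\}$ otherwise. So the left side is at least $2\min(\tau,\beta_k-\tau)\,\mathrm Eh^2$. On the right, use Lemma 1 and $|\mathrm Eh|\le\mathrm Eh^2$. Then divide by $\mathrm Eh^2$. □

### C. Budgets $\epsilon\ge5$

*Proof of Theorem 1(a) under (ii).* We may assume that (i) fails. Then $e^\epsilon>148$ and $p<1/(e^\epsilon+1)$, so $\rho<1/q<1.007$.

**Step 1: Locate the maximizer.** Let $k$ be the least positive integer with $s=e^\epsilon kp\ge0.7$. Then $s\le1.4$ and $\nu_k\ge1-kp>0.99$. For $|A|=k$, (3) and (4) give
$$\frac{e^\epsilon J(g_A)}{a^2}\ge\frac{s\nu_k^2}{(\nu_k+s)^2}\ge\frac s{(1+s/0.99)^2}\ge0.24 .$$
The last function is unimodal, so it suffices to check $s=0.7$ and $s=1.4$.

For a maximizer $f$, put
$$r=\frac W{\mu(1-\mu)}\le1,\qquad b=\frac{e^\epsilon\mu}{1+a\mu}.$$
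Then $e^\epsilon J(f)/a^2=rb(1-b)$ and $t=r(b-\mu)$. Hence $r\ge0.96$ and $0.4\le b\le0.6$, so $\mu/(1-\mu)\le1.5/148$. It follows that
$$\mu<0.0101,\qquad W\ge0.95\mu,\qquad \operatorname{Var}f-W\le0.04\mu,\qquad0.374\le t\le0.6 .$$

**Step 2: Round its coefficients.** Now let $A=\{i:x_i>1/2\}$ and $k=|A|$. By (2), $kp\le4\rho W\le4.03\mu$. As $\ell\ge2$, this gives $k/d\le0.021$. Since $-\rho\mu\le x_i\le1$, we also have
$$|x_i-\mathbf 1_A(i)|\le\min(1/2,|x_i|).$$

Consider the integer-valued function $H=f-|S\cap A|$. Its coefficient vector is $x-\mathbf 1_A+(k/d)\mathbf 1$, the projection of $x-\mathbf 1_A$ onto $\mathbf 1^\perp$. So its coefficients are at most $0.521$ in absolute value, and $W(H)\le W<0.0101$. Lemma 1 gives $W(H)\le0.68\,\mathrm EH^2$.

Moreover, $|\mathrm EH|=|\mu-kp|\le0.031$ and $|\mathrm EH|\le\mathrm EH^2$. The functions $H$ and $f$ differ by an affine function, so
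$$\mathrm EH^2=(\mathrm EH)^2+W(H)+(\operatorname{Var}f-W)\le0.711\,\mathrm EH^2+0.04\mu .$$
Therefore $|\mu-kp|\le\mathrm EH^2\le0.14\mu$. In particular $k\ge1$, $kp\le0.012$ and $0.988\le\nu_k\le\beta_k\le1$.

**Step 3: Apply the exchange inequality.** The function $h=f-g_A$ satisfies $|h|\le|H|$. Hence $|\mathrm Eh|$ and $W(h)$ are at most $0.14\mu<0.0015$. Its coefficient vector is $x-\beta_k\mathbf 1_A+\beta_k(k/d)\mathbf 1$, whose entries are at most $0.506$ in absolute value.

The right side of (6) is thus at most $0.65+0.06=0.71$. Since $0.374\le\tau\le0.612$, the left side is at least $0.748$. So (6) fails, and $f=g_A$. □

### D. Domains with $d\ge C\ell$

Define
$$w_\ell(\nu)=\ell(\nu^{2-1/\ell}-\nu^2),\qquad w_\infty(\nu)=\lim_{\ell\to\infty}w_\ell(\nu)=\nu^2\ln(1/\nu).$$
For finite $\ell\ge2$,
$$w_\ell(\nu)>w_\ell(1-\nu)\qquad(1/2<\nu<1),\tag{8}$$
because the difference is strictly concave on this interval and vanishes at its ends.

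Consider a sequence of parameters with $p\to0$, in which $\ell$ is either fixed or tends to infinity. Write $w$ for $w_\ell$ or $w_\infty$, and read $1/\ell$ as $0$ in the second case. If $|A|=k$ and $\nu_k\to\nu\in(0,1)$, then $kp$ tends to $\ell(1-\nu^{1/\ell})$ or $\ln(1/\nu)$, respectively. By (3) and (4),
$$\beta_k\to\nu^{1-1/\ell},\qquad W(g_A)\to w(\nu),\qquad\beta_kkp\to w(\nu)/\nu.\tag{9}$$
The middle limit also holds for $\nu\in\{0,1\}$, since $W(g_A)\le\operatorname{Var}g_A$.

*Proof of Theorem 1(a) under (iii).* Suppose no constant $C$ works. Then there is a sequence of parameters with $p\to0$ for which no $g_A$ is a maximizer. By case (ii), $\epsilon<5$ throughout. Passing to a subsequence, we may assume that $a\to a_0\ge0$ and that $\ell$ is fixed or tends to infinity. We take further subsequences as needed.

**Step 1: The limiting PrivSet.** Put
$$G(\nu)=\frac{\sqrt{w(\nu)}}{1+a_0(1-\nu)}.$$
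In terms of $z=1/\nu$, this is $\sqrt{\ell(z^{1/\ell}-1)}$ or $\sqrt{\ln z}$, divided by $(1+a_0)z-a_0$. The numerator is strictly concave, and the ratio vanishes at $z=1$ and at infinity. So $G$ has a unique maximum, at some $\nu_*\in(0,1)$.

Put $\beta=\nu_*^{1-1/\ell}$. The first-order condition and the formula for $w$ give
$$t_*:=\frac{a_0w(\nu_*)}{1+a_0(1-\nu_*)}=-\frac{w'(\nu_*)}2=\frac\beta2-\frac{w(\nu_*)}{\nu_*}.\tag{10}$$
In particular $w'(\nu_*)\le0$. This means $\nu_*\ge(1-\frac1{2\ell})^\ell$ for fixed $\ell$, and $\nu_*\ge e^{-1/2}$ otherwise. In both cases
$$\nu_*>1/2,\qquad\beta\ge e^{-1/2}>0.6 .$$

Consecutive values of $\nu_k$ differ by at most $p$, so we can arrange $\nu_k\to\nu_*$. By (9), maximizers therefore satisfy
$$\liminf\frac{\sqrt W}{1+a\mu}\ge G(\nu_*).\tag{11}$$
The next two steps produce maximizers $f$ and sets $A'$ with
$$\mu\to1-\nu_*,\qquad\nu_{|A'|}\to\nu_*,\qquad W(f-g_{A'})\to0.\tag{12}$$

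**Step 2: Fixed $\ell$.** By Fact 3, we can choose $f$ so that $f$ or $1-f$ differs from some $g_{A'}$ with probability at most $p$. Let $\nu_{|A'|}\to\nu$. Then $W\to w(\nu)$.

In the first alternative, (11) gives $G(\nu)\ge G(\nu_*)$. So $\nu=\nu_*$, and (12) follows.

In the second, $\mu\to\nu\le1/2$. By (11) and (8),
$$G(\nu_*)\le\frac{\sqrt{w(\nu)}}{1+a_0\nu}\le G(1-\nu).$$
Hence $1-\nu=\nu_*\in(1/2,1)$. But then (8) makes the last inequality strict, a contradiction.

**Step 3: Growing $\ell$.** The measures $p\sum_ix_i^2\delta_{x_i}$ live on $[-1,1]$ and have mass $\rho W$. Let them converge weakly to $K$, of mass $\omega=\lim W$. Let $X$ be the centered infinitely divisible variable with *Kolmogorov measure* $K$, meaning that
$$\ln\mathrm Ee^{\mathrm isX}=\int\frac{e^{\mathrm isy}-1-\mathrm isy}{y^2}\,K(dy).$$
Its variance is $\omega$.

We show that $x(S)$ converges in law to $X$, using Hájek's coupling [15]. Let $B$ contain each item independently with probability $p$. Realize $B$ and $S$ as initial segments of one random ordering of $[d]$. Then
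$$\mathrm E\big(x(B)-x(S)\big)^2\le\mathrm E\big||B|-\ell\big|\cdot\frac{\|x\|^2}d\le\frac{\rho W}{\sqrt\ell}\to0 .$$
Since $\sum_jx_j=0$, the logarithm of the characteristic function of $x(B)$ is
$$p\sum_j(e^{\mathrm isx_j}-1-\mathrm isx_j)+O(p^2s^2\|x\|^2).$$
This converges to the integral above.

Let $(Lf,f)$ converge jointly in law to $(X,F)$, and write $\mathrm EF=1-\nu$, so $\nu\ge1/2$. Second moments are bounded, so $\mathrm E[FX]=\omega$. Lemma 3 in the Appendix, applied to $\mathrm E[F\mid X]$, gives $\omega\le w(\nu)$. Now (11) forces
$$\nu=\nu_*,\qquad\omega=\nu^2\lambda,\qquad t\to t_*=\nu(\tfrac12-\lambda),\qquad\text{where }\lambda=\ln(1/\nu)\in(0,\tfrac12].$$
By Lemma 2, $F=1$ on $\{X>t_*\}$ and $F=0$ on $\{X<t_*\}$. Hence
$$\Pr[X<t_*]\le\nu\le\Pr[X\le t_*],\qquad\mathrm E(t_*-X)_+=t_*\nu+\omega=\nu^2/2.\tag{13}$$

Let $y$ be in the support of $K$, and choose items $i$ with $x_i\to y$. If $i\notin S$, replace a uniformly random element of $S$ by $i$. The resulting set $S'$ is uniform among the sets containing $i$. A random element of $S$ has mean squared coefficient $\rho W/\ell\to0$, and $\Pr[i\in S]\to0$. So $x(S')$ converges in law to $X+y$.

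By Lemma 2 and (2), $\Pr[x(S')<t]\le1-\mu-x_i/\rho$. In the limit,
$$\Pr[X+y<t_*]\le\nu-y.\tag{14}$$

By (13) and (14), Lemma 4 in the Appendix applies to $X/\nu$. It gives $K=\omega\delta_\nu$. For $A'=\{i:x_i>\nu/2\}$, weak convergence then yields
$$p|A'|\to\lambda,\qquad p\,\|x-\nu\mathbf 1_{A'}\|^2\to0 .$$
Thus $\nu_{|A'|}$ and $\beta_{|A'|}$ both tend to $\nu$, and (12) follows from (3).

**Step 4: Exact equality.** By (9) and (12), $W\to w(\nu_*)>0$ and $t\to t_*$. The coefficients of $Lg_{A'}$ tend to $\nu_*$ on $A'$ and to $\nu_*-\beta$ elsewhere.

Let $A=\{i:x_i>\nu_*-\beta/2\}$. On $A\triangle A'$, the coefficients of $L(f-g_{A'})$ have absolute value at least $\beta/2-o(1)$. So (2) and (12) give $p|A\triangle A'|\to0$. Since $\Pr[g_A\ne g_{A'}]\le p|A\triangle A'|$, (12) also holds for $A$.

By (2), every $x_i$ lies in $[\nu_*-1-o(1),\,\nu_*+o(1)]$. The coefficients of $L(f-g_A)$ are therefore at most $\max(\beta/2,1-\beta)+o(1)$ in absolute value. By (9) and (10), $\tau\to\beta/2$. As $f\ne g_A$, we can pass to the limit in (6):
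$$\beta^3\le\max(\beta/2,\,1-\beta)^2 .$$
This is false for $0.6<\beta\le1$. The contradiction completes the proof of Theorem 1. □

## VI. Comparison of Oracles

The next bound is explicit and applies also outside the ranges of Theorem 1. Define
$$V(\ell,\epsilon)=\min_{z>1}\frac{\big(1+e^\epsilon(z-1)\big)^2}{(e^\epsilon-1)^2\,(z^{1/\ell}-1)}.$$

**Theorem 4** (Optimal Variance per Item). *For all $2\le\ell\le d/2$ and $\epsilon>0$,*
$$R^*\ge\frac{(d-\ell)^2}d\,V(\ell,\epsilon)-\ell q .$$
*For fixed $\ell$ and $\epsilon$, $R^*/d\to V(\ell,\epsilon)$ as $d\to\infty$. The same limit holds when inputs are sets of size at most $\ell$.*

*Proof.* Define $G$ as in Section V-D, with $a_0=a$ and $w=w_\ell$. Then $V=\ell/(a^2\max G^2)$.

For a maximizer, Lemma 2 gives $\mathrm E(Lf-t)_+=W-t\mu=t/a$. Let $X$ be the sum of $\ell$ coefficients of $Lf$ sampled with replacement. It has variance $\rho W$. Put $m=\Pr[X>t]$ and $\nu=\max(m,1-m)$. By Fact 1 and Lemma 3,
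$$t/a\le\mathrm E(X-t)_+\le\sqrt{\rho W\,w_\ell(\nu)}-t(1-\nu).$$
Hence $J^*=t^2/W\le\rho a^2G(\nu)^2\le\rho\ell/V$. Theorem 2 gives the lower bound. Choosing $\nu_k\to\nu_*$ in (9) gives $R_k/d\to V$.

For sets of size at most $\ell$, restricting to $\ell$-sets gives the lower bound. For the upper bound, pad with $\ell$ dummy items and discard their estimates. □

Taking $z=1+(\sqrt e-1)e^{-\epsilon}$, for which $\ln z\ge e^{-\epsilon}/2$, shows that $V\le2e\,\ell e^\epsilon/a^2$. The table compares variances per user and item as $d\to\infty$. Its last column takes $\epsilon\to0$ and then $\ell\to\infty$.

| Oracle | Variance | $\ell=10,\ \epsilon=1$ | Leading term |
|---|---|---|---|
| Sampling and local hashing [1] | $4\ell^2e^\epsilon/a^2$ | 368 | $4\ell^2/\epsilon^2$ |
| Collision [5] | $\min_{g>\ell}\frac{(g-1)(g+\ell a)^2}{a^2(g-\ell)^2}$ | 46.8 | $6.75\,\ell/\epsilon^2$ |
| Optimum, attained by PrivSet | $V(\ell,\epsilon)$ | 42.0 | $2e\,\ell/\epsilon^2$ |

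## VII. Related Work

Padding and sampling was introduced by Qin et al. [2] and analyzed in [1]. PrivSet is due to Wang et al. [3]; the new part of Theorem 1(a) is the matching lower bound. The Wheel and Collision mechanisms [4], [5] attain the optimal order of error for $\epsilon=O(1)$ with short reports. Zhou et al. [6] study maximum error for sparse vectors, and Zhao et al. [7] study robustness to poisoning.

For single items, Ye and Barg [8] prove that subset selection has the optimal asymptotic constant, and Pan [9] studies exact optimality for finite datasets. Section IV adapts known ideas: two-valued likelihoods [17], symmetrization [18], [19], and Fisher information bounds for interactive protocols [20]. In particular, Nam, Park and Lee [19] reduce symmetric LDP problems to a choice among orbits of subsets of the input space. For set values these orbits are all the $\ell$-uniform hypergraphs, and Section V identifies the best one.

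Ahlswede and Katona [11] maximized the sum of squared degrees in graphs. Lebedev [10] did so in every fixed rank, for domains large in terms of the rank. Li and Prokhorov [23] state a closely related bound on the expected excess of i.i.d. sums, which we do not use.

Fact 3 alone gives no threshold linear in $\ell$. We obtain one from the uniqueness statement in Lemma 4 and the rank-independent estimates in Lemmas 1 and 2. Rounding linear coefficients follows the theorem of Friedgut, Kalai and Naor [21] and its version for $\ell$-sets [22]. A comparison with a rounded clique also appears in [10]. Inequality (5) uses the spectral method that Lovász [13] applied to intersecting families.

## VIII. Conclusions

For $2\le\ell\le d/2$ and $e^\epsilon\le\Gamma$, we have shown that PrivSet minimizes the error of unbiased LDP protocols, except possibly when $\epsilon<5$ and $(e^\epsilon+1)\ell<d<C\ell$. We do not settle that region, and our proof gives no value for $C$. For $e^\epsilon\ge\Gamma+1$, PrivSet is suboptimal. There Theorem 2 still characterizes the optimum, but we have no closed form for it.

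## References

[1] T. Wang, N. Li, and S. Jha. Locally differentially private frequent itemset mining. *IEEE S&P*, 2018.

[2] Z. Qin, Y. Yang, T. Yu, I. Khalil, X. Xiao, and K. Ren. Heavy hitter estimation over set-valued data with local differential privacy. *CCS*, 2016.

[3] S. Wang, L. Huang, Y. Nie, P. Wang, H. Xu, and W. Yang. PrivSet: Set-valued data analyses with locale differential privacy. *INFOCOM*, 2018.

[4] S. Wang, Y. Qian, J. Du, W. Yang, L. Huang, and H. Xu. Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms. *PVLDB*, 13(8), 2020.

[5] S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410.

[6] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. arXiv:2112.03449.

[7] P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815.

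[8] M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Statist.*, 13, 2019.

[9] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.

[10] N. Lebedev. Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469.

[11] R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.*, 32, 1978.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25, 1979.

[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[15] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

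[16] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[17] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 17, 2016.

[18] H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[19] S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319.

[20] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

[21] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 29, 2002.

[22] Y. Filmus. Friedgut–Kalai–Naor theorem for slices of the Boolean cube. *Chicago J. Theoret. Comput. Sci.*, 2016.

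[23] Z. Li and A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400.

## Appendix

### A. A Consequence of Lebedev's Theorem

**Lemma 3** (Correlation Bound). *Let $X$ be a sum of $j\ge2$ i.i.d. centered variables, with total variance $v<\infty$. Let $h:\mathbb R\to[0,1]$ be measurable, and put $m=\mathrm Eh(X)$ and $\nu=\max(m,1-m)$. Then*
$$|\mathrm E[Xh(X)]|\le\sqrt{v\,w_j(\nu)}.$$
*If $X$ is centered and infinitely divisible with variance $v$, the bound holds with $w_\infty$.*

*Proof.* Write $X=X_1+\dots+X_j$ and $\varphi=\mathrm E[h(X)\mid X_1]$. Label $N$ vertices by independent copies of $X_1$. Given the labels, include each $j$-set independently, with probability equal to $h$ of its label sum.

As $N\to\infty$, the edge density tends in probability to $m$, and the mean squared normalized degree tends to $\mathrm E\varphi^2$. Both limits follow from Chebyshev's inequality, since terms on disjoint vertex sets are independent. By (2), the linear weight of the family tends to $j\operatorname{Var}\varphi$. Fact 3, (9) and (8) give
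$$j\operatorname{Var}\varphi\le\max\big(w_j(m),w_j(1-m)\big)=w_j(\nu).$$
Now apply Cauchy–Schwarz to $\mathrm E[Xh(X)]=j\,\mathrm E[X_1\varphi]$. For infinitely divisible $X$, this holds for every $j$, and we let $j\to\infty$. □

### B. Uniqueness of the Poisson Limit

**Lemma 4** (Equality Case). *Let $X$ be centered and infinitely divisible, with Kolmogorov measure $K$ of mass $\lambda\in(0,1/2]$. Put $\nu=e^{-\lambda}$, $\theta=1/2-\lambda$ and $Z=\theta-X$. Suppose that*

1. *$\mathrm EZ_+=\nu/2$;*
2. *$\Pr[Z>0]\le\nu\le\Pr[Z\ge0]$;*
3. *$\Pr[Z>y]\le\nu(1-y)$ for every $y$ in the support of $K$.*

*Then $K=\lambda\delta_1$.*

*Proof.* **Step 1: Add a rare jump.** Let $X'$ be any centered infinitely divisible variable with variance $v$. Apply Lemma 3 to the indicator of $\{X'<\theta\}$. Since $\theta\ge0$, we obtain
$$\mathrm E(\theta-X')_+\le U(v):=\max_{l\ge0}e^{-l}\big(\theta+\sqrt{vl}\big).$$
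At $v=\lambda$, the derivative in $l$ has the sign of $\frac12\sqrt{\lambda/l}-\sqrt{\lambda l}-\theta$. So the maximum is attained only at $l=\lambda$. It follows that $U(\lambda)=\nu/2$ and, by the envelope theorem, $U'(\lambda)=\nu/2$.

Fix $y>0$. Take $X'=X+y(N-\delta)$, where $N$ is an independent Poisson variable of mean $\delta$. Keeping only the terms $N=0$ and $N=1$ gives
$$e^{-\delta}\Big(\frac\nu2+y\delta\Pr[Z\ge0]+\delta\,\mathrm E(Z-y)_+\Big)\le U(\lambda+y^2\delta).$$
Compare first-order terms as $\delta\downarrow0$:
$$\mathrm E[y-Z;\,0\le Z\le y]=\mathrm E(Z-y)_+-\frac\nu2+y\Pr[Z\ge0]\le\frac{\nu y^2}2.\tag{15}$$

Dividing by $y$ and letting $y\downarrow0$ shows that $\Pr[Z=0]=0$. Hence $\Pr[Z>0]=\nu$. Taking $y=1$ then gives $\mathrm E(Z-1)_+=0$, so $X$ is bounded below.

An infinitely divisible law that is bounded below has no Gaussian part, has no negative jumps, and has summable small jumps [16, Theorem 24.7]. Assumption 3 excludes jumps larger than $1$. Thus $X$ is the centered sum of the points of a Poisson process on $(0,1]$ with intensity $y^{-2}K(dy)$, and $\int y^{-1}K(dy)<\infty$.

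**Step 2: Tilt the process.** For $s\ge0$, put
$$\Lambda(s)=\ln\mathrm Ee^{-sX}=\int\frac{e^{-sy}-1+sy}{y^2}K(dy),\qquad Q(s)=e^{-\Lambda(s)}\,\mathrm E[e^{-sX};Z>0].$$
Then $Q(0)=\nu$ and $Q\le1$. For $\varphi$ bounded on the support of $X$, Mecke's formula gives
$$\mathrm E[X\varphi(X)]=\int\frac{\mathrm E\varphi(X+y)-\mathrm E\varphi(X)}y\,K(dy).$$
Using this with $\varphi(u)=e^{-su}\mathbf 1_{u<\theta}$, we find
$$Q'(s)=e^{-\Lambda(s)-s\theta}\int\frac1y\,\mathrm E\big[e^{-s(y-Z)};\,0<Z\le y\big]\,K(dy).$$

For $y$ in the support of $K$, assumption 3 gives $\Pr[0<Z\le y]\ge\nu y$. Combine this with (15) and the tangent bound
$$e^{-s(y-Z)}\ge e^{-sy/2}\big(1+sy/2-s(y-Z)\big).$$
The inner expectation is then at least $\nu ye^{-sy/2}$. Hence
$$Q'(s)\ge\nu\,e^{-\Lambda(s)-s\theta}\int e^{-sy/2}K(dy).\tag{16}$$

**Step 3: Compare with unit jumps.** Let $D=\int(1-y)K(dy)\ge0$. By Jensen's inequality and $\lambda\le1/2$,
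$$\int e^{-sy/2}K(dy)\ge\lambda e^{-s/2+sD/(2\lambda)}\ge\lambda e^{-s/2+sD}.$$
The integrand defining $\Lambda$ equals $\int_0^s(s-u)e^{-uy}du$, which is convex in $y$. Bounding it by its chord on $[0,1]$ gives
$$\Lambda(s)\le\lambda(e^{-s}-1+s)+D\chi(s),\qquad\chi(s)=\frac{s^2}2-s+1-e^{-s}\ge0 .$$

Put $\gamma(s)=\lambda e^{-s}\exp(-\lambda e^{-s})$. Substituting both bounds into (16) yields
$$Q'(s)\ge\gamma(s)\,e^{D(s-\chi(s))}\ge\gamma(s)\big(1+D(s-\chi(s))\big).$$
We have $\int_0^\infty Q'\le1-\nu=\int_0^\infty\gamma$. Also $\lambda e^{-1/2}e^{-s}\le\gamma(s)\le\lambda e^{-s}$. Therefore
$$0\ge D\lambda\Big(e^{-1/2}\int_0^\infty se^{-s}ds-\int_0^\infty\chi(s)e^{-s}ds\Big)=D\lambda\Big(e^{-1/2}-\frac12\Big).$$
So $D=0$, which means $K=\lambda\delta_1$. □
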